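# Exploration Using Peer Rewards: Exact Regret Exponents for a Greedy Learner with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer reward, introduced by Wang, Guo, Zhu and Liu for reinforcement learning with noisy rewards, subtracts from each reward $\xi$ times another, randomly sampled one. Its authors suggest that this penalty may also encourage exploration. We ask whether it can replace exploration altogether. Our learner chooses among finitely many policies and sees one noisy binary reward per episode. It samples peers uniformly from its own history and always runs the policy with the largest accumulated peer reward. We assume that the noise preserves the order of the policies, that no policy's observed reward is deterministic, and that the policies have $m\ge2$ distinct values. For every positive $\xi\neq1$, the expected regret is linear. For $\xi=1$, on each fixed instance and up to logarithmic factors, the regret after $T$ episodes is $\sqrt T$ almost surely, while its expectation is $T^{1-2^{1-m}}$. Weighting the $t$-th peer reward by $t^c$, with $c\ge0$, changes the latter exponent to exactly $\max\{1/2,\,1-(2c+1)2^{1-m}\}$.

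## 1 Introduction

An agent that learns from weak supervision must cope with corrupted feedback, and it must also decide what to try next. The PeerPL framework of Wang, Guo, Zhu and Liu [1] addresses the first task. It replaces a noisy reward $\tilde r$ by the *peer reward* $\tilde r-\xi\tilde r'$, where $\tilde r'$ is another sampled reward. For binary rewards and a fixed sampling policy, the expected peer reward is an increasing affine function of the expected clean reward.

The same paper makes a suggestion about the second task. In some of its experiments, peer rewards lead to faster learning than clean rewards. One explanation offered is that the random penalty breaks ties and encourages exploration [1, Sections 4.2 and 6.1]. An identity between expectations cannot test this. We therefore remove every other source of exploration and ask: *does a learner that greedily follows its accumulated peer rewards find the best policy, and at what cost?*

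We answer this for finitely many policies with binary feedback, under Assumption 1 below. The learner, called PeerGreedy, samples peers from its own replay buffer. All rates are for a fixed instance and are tight up to logarithmic factors. Our contributions are as follows.

1. With $\xi=1$ the penalty alone is enough. The regret is of order $\sqrt T$ almost surely, without knowledge of the noise rates, the gaps or the horizon.
2. The expected regret is of order $T^{1/2},T^{3/4},T^{7/8},\dots$ when the policies have $2,3,4,\dots$ distinct values. The cause is a cascade: a long run of a bad policy fills the buffer with weak peers, and these buy the next policy a quadratically longer run.
3. We find the exponent for every polynomially increasing weighting of the peer rewards. This identifies the slowest such weighting that gives expected regret of order $\sqrt T$.
4. Every other positive $\xi$ gives linear expected regret. A fixed sampling policy can do so even at $\xi=1$.

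### 1.1 Related Work

**Correlated Agreement** The penalty originates in peer prediction [2, 3]. It was adapted to noisy labels in [4] and to policy learning in [1], using the reward noise model of [5]. To our knowledge, no regret bound for exploration by peer reward was previously known.

**Greedy Learning** Greedy play on sample means has linear expected regret in Bernoulli bandits [6], although diverse contexts can rescue it [7]. Perturbed-history methods explore by re-randomizing all estimates in each round, with pseudo-rewards [8] or past rewards [9]. The former attains logarithmic regret, which PeerGreedy does not. PeerGreedy never changes the score of a policy that it does not run.

**Baselines and Aspiration Levels** PeerGreedy can be viewed as reinforcement comparison [10] at zero temperature, with a sampled baseline. Baselines are known to affect premature commitment [11]. Garg et al. [12] observe that reward noise can move softmax preferences out of saturation by a random walk, and our basic mechanism is of this kind. Stochastic gradient bandits converge almost surely at any constant learning rate when the means are distinct [13], yet can have polynomial expected regret [14]. Those methods randomize their actions.

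The closest greedy rules maximize cumulative payoff relative to an aspiration level. Gilboa and Schmeidler [15] prove asymptotic optimality when the level is raised above the best observed average infinitely often. Tamatsukuri and Takahashi [16] obtain bounded regret when the level lies between the two best means. We use neither device, and we obtain matching upper and lower exponents.

## 2 Policy Selection from Weak Supervision

There are $K\ge2$ candidate policies in an episodic environment that restarts independently after each episode. In round $t$ the learner plays a policy $A_t\in\{1,\dots,K\}$ for one episode. The episode produces a clean reward $r_t\in\{0,1\}$, whose mean under policy $a$ is $v_a$.

**Noisy Reward** The learner sees only $\tilde r_t$. This is obtained by independently flipping a clean $1$ with probability $e_+$ and a clean $0$ with probability $e_-$. The observed mean of policy $a$ is therefore
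$$\mu_a=e_-+(1-e_--e_+)v_a .$$

**Assumption 1.** We have $e_-+e_+<1$ and $0<\mu_a<1$ for every $a$. The number $m$ of distinct values among $v_1,\dots,v_K$ is at least two.

The first condition is that of [1]. The second holds automatically when both noise rates are positive.

**Learning Goal** We measure regret in the clean values:
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a v_a-v_{A_t}\Big).$$
We write $f(T)=\widetilde\Theta(g(T))$ if $g(T)(\log T)^{-C}\le f(T)\le g(T)(\log T)^{C}$ for all large $T$. The constant $C$ and the threshold on $T$ may depend on the instance and on the other fixed parameters. In almost sure statements the threshold is random.

## 3 PeerGreedy: Exploration via Correlated Agreement

### 3.1 The Learner

Fix $\xi>0$ and $c\ge0$, and put $w_t=t^c$. The basic learner has $\xi=1$ and $c=0$.

> **Algorithm 1 (PeerGreedy).** Set the scores $S_a(0)=0$. In round $t=1,2,\dots$:
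>
> 1. Play $A_t\in\arg\max_a S_a(t-1)$, breaking ties by smallest index, and observe $\tilde r_t$.
> 2. Draw $J_t$ uniformly from $\{1,\dots,t-1\}$, with $J_1=1$. The peer is $\tilde r'_t=\tilde r_{J_t}$.
> 3. Add $w_t(\tilde r_t-\xi\tilde r'_t)$ to the score of $A_t$. Leave the other scores unchanged.

This differs in two ways from the $Q$-learning analyzed in [1]. Peer rewards are summed rather than averaged, and peers come from the learner's own history rather than a fixed sampling policy. Taking $c>0$ favors recent experience. An exponential version of such weighting is studied as reward inflation in [17].

### 3.2 Overview of the Idea

The following discussion is heuristic and takes $\xi=1$ and $c=0$.

**Intuition** A policy that is played for a long time fills the buffer with its own rewards, so it ends up being compared with itself. Its score then behaves like a random walk with no drift, and eventually loses the lead. Once the buffer mostly holds rewards of an optimal policy, every suboptimal policy has negative drift and is dropped quickly. A driftless walk reaches about $\sqrt T$ new lows in $T$ steps, and each new low triggers a brief trial of the alternatives.

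**Toy Example** Consider a bad, a mediocre and a good policy. The bad policy keeps the lead for $n$ rounds with probability about $n^{-1/2}$. Suppose the mediocre one is tried next. In round $t$, a fraction $n/t$ of its peers come from the bad policy, so it collects a surplus of order at least $n$. Fluctuations of size $\sqrt t$ need about $n^2$ rounds to erase that surplus. Taking $n\approx\sqrt T$, the good policy is shut out for $T$ rounds with probability about $T^{-1/4}$. Each further intermediate value squares the run length again.

## 4 Regret of PeerGreedy

### 4.1 Exact Exponents

**Theorem 1.** *Under Assumption 1, run PeerGreedy with $\xi=1$ and $c\ge0$. Let $\rho=(2c+1)\,2^{1-m}$. Then:*

*(a) Almost surely, $\mathrm{Reg}_T=\widetilde\Theta(\sqrt T)$.*

*(b) For each fixed $\alpha\in(1/2,1)$, $\ \mathbb P(\mathrm{Reg}_T\ge T^\alpha)=\widetilde\Theta(T^{-\alpha\rho})$.*

*(c) $\mathbb E[\mathrm{Reg}_T]=\widetilde\Theta\big(T^{\max\{1/2,\,1-\rho\}}\big)$.*

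The exponents depend on the instance only through $m$. They do not depend on the noise rates or the gaps. For the basic learner, adding a policy that is worse than all existing ones strictly increases the exponent in (c), while adding a duplicate leaves it unchanged.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $c=0$ | $1/2$ | $3/4$ | $7/8$ | $15/16$ |
| $c=1/2$ | $1/2$ | $1/2$ | $3/4$ | $7/8$ |
| $c=3/2$ | $1/2$ | $1/2$ | $1/2$ | $3/4$ |

Table 1: Exponent of the expected regret.

Since $m\le K$, and equality is possible, part (c) gives a sharp threshold for the weights.

**Corollary 1.** *PeerGreedy with $\xi=1$ has expected regret $\widetilde\Theta(\sqrt T)$ on every $K$-policy instance satisfying Assumption 1 if and only if $c\ge 2^{K-3}-1/2$.*

### 4.2 Why Are $\xi=1$ and the Buffer Needed?

**Theorem 2.** *Suppose Assumption 1 holds and $c\ge0$.*

*(a) If $0<\xi<1$, each policy has a positive probability of being played in all rounds after some fixed round. Hence the expected regret is linear.*

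*(b) If $\xi>1$, then $\liminf_T \mathrm{Reg}_T/T>0$ almost surely.*

*(c) Suppose instead that the peers are independent Bernoulli variables with a fixed mean $\bar\mu\in(0,1)$. For any $\xi>0$, each policy with $\mu_a>\xi\bar\mu$ has a positive probability of being played in all rounds after some fixed round.*

For example, take $\xi=1$ and observed means $(0.1,0.7,0.8)$. If peers come from fresh episodes of a uniformly chosen policy, part (c) gives linear expected regret. If they come from the buffer, Theorem 1 gives sublinear expected regret.

### 4.3 Why Do the Bounds Hold?

The main tool is a symmetry. When a single policy is played, a reward and its peer are exchangeable given the buffer's contents and all later observations. Read backward in time, the peer rewards are therefore conditionally symmetric, and they can be coupled to an independent walk (Appendix B).

For the upper bounds, we show that the buffer mean passes the policy values in increasing order and, with overwhelming probability, never falls back. Each value passed halves the tail exponent of the waiting time (Appendix C). For the lower bounds, we construct the cascade of the toy example (Appendix D). Appendix E assembles both theorems.

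## 5 Conclusion

With binary feedback and peers drawn from the learner's own history, accumulated peer reward can serve as the only source of exploration. It does so exactly at $\xi=1$. Its expected cost is governed by rare cascades, whose probability we have determined up to logarithmic factors. Our results do not cover state-level $Q$-learning, finite buffers, or bounds uniform over instances, and they do not explain the deep RL experiments of [1].

## Broader Impacts

This work is theoretical. It shows that typical runs of a learner can be polynomially better than its expected performance, so an evaluation on a few random seeds may miss the failures that dominate the mean.

## A Notation and Basic Facts

We take $\xi=1$ unless stated otherwise. Let $\nu_1<\dots<\nu_m$ be the distinct observed means. Policy $a$ has *level* $j$ if $\mu_a=\nu_j$. Put
$$\delta=\tfrac14\min_j(\nu_{j+1}-\nu_j),\qquad \theta=c+\tfrac12,\qquad \Lambda=\log T .$$
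Thus $w_t=t^{\theta-1/2}$ and $\rho=\theta\,2^{2-m}$. The positive constants $C$ and $\kappa$ depend only on the fixed parameters and may change from line to line. We always take $T$ large. A probability is *negligible* if it is at most $T^Ce^{-\kappa\Lambda^2}$.

Realize the rewards as $\tilde r_t=\mathbf 1\{U_t\le\mu_{A_t}\}$, with independent uniform $U_t$. Let $\mathcal F_t$ be generated by $(U_s,J_s)_{s\le t}$. Let $b_t$ be the mean of the first $t$ observed rewards, and set $b_0=\tilde r_1$. Then $\tilde r'_t-b_{t-1}$ is a martingale difference.

Let $N_T$ count the suboptimal plays up to $T$, so that $\kappa N_T\le\mathrm{Reg}_T\le N_T$. Put $Z_t=\sum_aS_a(t)$. The *lead* of $a$ at time $t$ is $S_a(t)-\max_{a'\ne a}S_{a'}(t)$. We say that $a$ *leads* if this is positive.

Besides the Azuma–Hoeffding and Berry–Esseen inequalities, we use four standard facts.

- **Hoeffding [18].** The mean of $t$ draws without replacement from a binary population differs from the population mean by more than $z$ with probability at most $2e^{-2tz^2}$.
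- **Freedman [19].** If a martingale starts at $0$, has increments bounded by $2$, and has predictable variation $V_n$, then $\mathbb P(|M_n|\ge z,\,V_n\le v)\le2\exp(-z^2/(2v+4z/3))$.
- **Lévy.** Partial sums $Y_t$ of independent symmetric variables satisfy $\mathbb P(\min_{t\le n}Y_t<-z)\le\mathbb P(|Y_n|>z)$ for $z>0$.
- **Harris.** Increasing functions of independent variables are nonnegatively correlated.

Summation by parts gives, for any reals $z_i$,
$$\sum_{s<i\le t}w_iz_i=\sum_{k=s}^{t-1}\lambda_k\sum_{k<i\le t}z_i,\qquad \lambda_k\ge0,\quad\sum_k\lambda_k=w_t. \tag{1}$$

**Lemma 1.** *Parts (a) and (b) hold for every $\xi>0$.*

*(a) Let $F\ge0$. If some policy has score at least $-Fw_s$ at all times $s\le t$, then every policy has score at least $-(F+\xi)w_s$ at those times.*

*(b) A policy with positive score leads.*

*(c) If $A_t$ does not lead at time $t$, all scores at time $t$ lie within $w_t$ of each other.*

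*(d) (Steering.) Suppose all scores at time $u$ lie within $w_u$ of each other, and fix $a$. Suppose $(\tilde r,\tilde r')=(0,1)$ in each later round until $a$ is played, and $(\tilde r,\tilde r')=(1,0)$ in that round $s$. Then $s<u+2K$, and the lead of $a$ at time $s$ is in $[w_s,2w_s]$.*

*Proof.* (a) Just before its most recent play, in round $i\le s$, a policy had the largest score. It then lost at most $\xi w_i$. An unplayed policy has score $0$.

(b) By induction at most one score is positive, because a policy with the only positive score is the one updated.

(c) We show by induction that at time $t$ the scores of the policies other than $A_{t+1}$ lie within $w_t$ of each other. Let $M$ be the largest score at time $t-1$ among policies other than $A_t$. Then $S_{A_t}(t)\ge M-w_t$. If $S_{A_t}(t)>M$, then $A_{t+1}=A_t$ and the other scores are unchanged. Otherwise all scores lie in $[M-w_t,M]$. This proves the induction step and the claim.

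(d) After two plays, any other policy is strictly below $a$. At time $s-1$ the lead of $a$ is nonnegative. It is at most $w_s$, by the hypothesis if $s-1=u$ and by (c) otherwise. ∎

**The event $G$.** Let $G$ be the following event. For every policy $a$ and every interval in $[1,T]$, if the interval contains $N$ plays of $a$, then the sums of $\tilde r_i-\mu_a$ and of $\tilde r'_i-b_{i-1}$ over those plays are both at most $\Lambda\sqrt N$ in absolute value. Applying Azuma–Hoeffding to each block of successive plays of $a$ gives $\mathbb P(G^c)\le4KT^2e^{-\Lambda^2/2}$, for every $\xi$. On $G$, for $0\le s\le t\le T$,
$$\Big|\sum_{s<i\le t}(\tilde r_i-\mu_{A_i})\Big|\le\Lambda\sqrt{K(t-s)} . \tag{2}$$

Let $W_a(s,t)$ be the sum of $w_i$ over the plays of $a$ in $(s,t]$. For $\xi=1$, on $G$,
$$\Big|S_a(t)-S_a(s)-\sum_{s<i\le t,\;A_i=a}w_i(\mu_a-b_{i-1})\Big|\le\min\Big\{2\Lambda w_t\sqrt{t-s},\ \ \tfrac\delta2W_a(s,t)+C\Lambda^2w_t\Big\}. \tag{3}$$
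Both bounds follow from (1). For the second, use $2\Lambda\sqrt N\le\delta N/2+2\Lambda^2/\delta$ on each inner sum.

## B A Single Policy and Its Peers

The *one-policy process* with mean $\nu$ has independent Bernoulli$(\nu)$ rewards $y_t$ and peers $y'_t=y_{J_t}$. Put $X_t=y_t-y'_t$, and let $\bar y_t$ be the mean of $y_1,\dots,y_t$. Let $\mathcal H_t$ be generated by $\bar y_t$ and all pairs $(y_i,y'_i)$ with $i>t$. These $\sigma$-fields grow as $t$ decreases.

A *$q$-step* equals $+1$ and $-1$ with probability $q$ each, and is $0$ otherwise.

**Lemma 2 (backward coupling).** *Let $2\le n\le T$. Condition on $\mathcal H_n$, and put $p=\bar y_n$ and $q=p(1-p)$. On an extended probability space there are independent $q$-steps $\zeta_1,\dots,\zeta_n$ with the following property. Outside an event of negligible probability, uniformly in $p$, for all $0\le s<t\le n$,*
$$|\bar y_t-p|\le\frac{\Lambda}{\sqrt t},\qquad\Big|\sum_{s<i\le t}w_i(X_i-\zeta_i)\Big|\le2\Lambda^2w_t\,t^{1/4}.$$

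*Proof.* The law of the pairs after time $t$ depends on $y_1,\dots,y_t$ only through their sum. So, given $\mathcal H_t$, the first $t$ rewards are in uniformly random order. Hoeffding's inequality gives the first bound.

For $t\ge2$, the pair $(y_t,y'_t)$ consists of two draws without replacement from these $t$ rewards. Given $\mathcal H_t$, the variable $X_t$ is therefore a $q_t$-step, where
$$q_t=\frac{t}{t-1}\,\bar y_t(1-\bar y_t).$$
For $t=n,n-1,\dots,2$, use fresh randomness to couple $X_t$ to a $q$-step $\zeta_t$, conditionally on $\mathcal H_t$ and the later $\zeta$'s. This can be done so that they differ with conditional probability $2|q_t-q|$. The $\zeta_t$ are then independent, and the $X_t-\zeta_t$ are martingale differences in backward time.

When the first bound holds, $|q_t-q|\le2\Lambda/\sqrt t$. The predictable variation over any subinterval of $[2,t]$ is then at most $32\Lambda\sqrt t$. By Freedman's inequality and a union bound, the unweighted sums over all such intervals are at most $\Lambda^2t^{1/4}$ in absolute value, outside a negligible event. Add an independent $\zeta_1$ and apply (1). ∎

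The next lemma concerns the independent walk. Its optional stopping argument is standard for moving boundaries; compare [20]. We include a proof to make the uniformity explicit.

**Lemma 3.** *Let $Y_t=\sum_{i\le t}w_i\zeta_i$, where the $\zeta_i$ are independent $q$-steps and $0<q_0\le q\le1/4$. The following bounds hold with constants depending only on $q_0$ and $c$.*

*(a) For integers $1\le t_1\le n$,*
$$\mathbb P\big(Y_t\ge-2t_1^{1/4}t^{\theta-1/4}\text{ for all }t_1\le t\le n\big)\le C(t_1/n)^\theta .$$

*(b) Let $\gamma=1-1/(8\theta)$ and $u=\lceil n^\gamma\rceil$. For large $n$,*
$$\mathbb P\Big(\min_{u\le t\le n}(Y_t-Y_u)\ge-u^\theta/2,\ \ Y_n-Y_u\ge2n^\theta\Big)\ge\kappa(u/n)^\theta .$$

*Proof.* (a) The function $f(t)=2t_1^{1/4}t^{\theta-1/4}$ is increasing, and $f(t)\ge w_t$. Let $\tau$ be the first $t\ge t_1$ with $Y_t<-f(t)$, and put $P_t=\mathbb P(\tau>t)$.

We have $\mathbb EY_n^2\ge\kappa n^{2\theta}$ and $\mathbb EY_n^4\le3n^{4\theta}$. Hölder's inequality and symmetry give $\mathbb EY_n^+\ge\kappa n^\theta$. By Harris's inequality,
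$$\kappa n^\theta P_n\le\mathbb E[Y_n^+;\tau>n]\le\mathbb E[Y_n;\tau>n]+f(n)P_n .$$
Optional stopping gives
$$\mathbb E[Y_n;\tau>n]=-\mathbb E[Y_\tau;\tau\le n]\le\mathbb E|Y_{t_1}|+2\,\mathbb E[f(\tau);\tau\le n].$$
Since $\mathbb E|Y_{t_1}|\le t_1^\theta$, it follows that
$$\kappa n^\theta P_n\le t_1^\theta+2\,\mathbb Ef(\min\{\tau,n\})=5t_1^\theta+2\sum_{t=t_1}^{n-1}\big(f(t+1)-f(t)\big)P_t .$$
Hence $\varphi(t)=(t/t_1)^\theta P_t$ satisfies
$$\varphi(n)\le C+C\sum_{t=t_1}^{n-1}t_1^{1/4}t^{-5/4}\varphi(t).$$
Since $\sum_{t\ge t_1}t_1^{1/4}t^{-5/4}\le5$, the discrete Grönwall inequality gives $\varphi\le C$.

(b) The variance of $Y_n-Y_u$ lies between $\kappa n^{2\theta}$ and $n^{2\theta}$, and its Berry–Esseen error is at most $Cn^{-1/2}$. So the second event has probability at least $\kappa$. By Lévy's inequality, the first has probability at least
$$\mathbb P(|Y_n-Y_u|\le u^\theta/2)\ge\kappa(u/n)^\theta-Cn^{-1/2}.$$
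The last term can be absorbed because $(u/n)^\theta\ge n^{-1/8}$. Both events are increasing, so Harris's inequality completes the proof. ∎

## C How Long Can a Level Last?

**Lemma 4 (escape).** *Fix a level $j$, integers $1\le u\le n\le T$, and $x\ge u$. Let $E$ be the event that at most $x$ rounds in $(u,n]$ use a policy outside level $j$. Then*
$$\mathbb P(E\mid\mathcal F_u)\le\Lambda^C(x^2/n)^\theta .$$

*Proof.* Put $t_1=\lceil\Lambda^9x^2\rceil$. We may assume $n\ge t_1$, since otherwise the bound is trivial. Build a one-policy process with $y_s=\mathbf 1\{U_s\le\nu_j\}$. Use the learner's $(U_s,J_s)$ for $s>u$ and fresh copies for $s\le u$. This process is independent of $\mathcal F_u$.

Let $M=\{s\le n:y_s\ne\tilde r_s\}$. On $E$ we have $|M|\le2x$. For $s>u$, the conditional probability that $J_s\in M$, given the past, is $|M\cap[1,s-1]|/(s-1)$. On $E$ these probabilities sum to at most $2x(1+\Lambda)$. By Freedman's inequality, on $E$ and outside a negligible event, at most $2\Lambda^2x$ of these indices fall in $M$. In that case
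$$\Big|Z_t-\sum_{s\le t}w_sX_s\Big|\le C\Lambda^2xw_t\qquad(t\le n).$$

On $E$, some policy is played at most $2x$ times up to $n$. Lemma 1(a) then gives $Z_t\ge-K(2x+1)w_t$ for $t\le n$. It therefore suffices to bound the probability that $\sum_{s\le t}w_sX_s\ge-C\Lambda^2xw_t$ for all $t\le n$. This event depends only on the one-policy process.

Since $n\ge\Lambda^9$, we have $\bar y_n\in[\nu_j/2,(1+\nu_j)/2]$ outside a negligible event. Condition on $\mathcal H_n$ and apply Lemma 2. Outside a negligible event, the inequalities above imply
$$Y_t\ge-C\Lambda^2(x+t^{1/4})\,t^{\theta-1/2}\ge-2t_1^{1/4}t^{\theta-1/4}\qquad(t_1\le t\le n).$$
Now apply Lemma 3(a). The negligible terms are absorbed because $(x^2/n)^\theta\ge T^{-\theta}$. ∎

Put $t_0=\lceil\Lambda^5\rceil$, $D=\lceil1/\delta\rceil$ and $\beta_j=\nu_j+2\delta$. Define the nondecreasing stopping times
$$\sigma_0=t_0,\qquad\sigma_j=\inf\{t\ge t_0:b_t\ge\beta_j\}\quad(1\le j\le m-1).$$

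**Lemma 5 (stages).** *On $G$ the following hold.*

*(a) Let $1\le j\le m-1$. If $\sigma_{j-1}\le n$, $Dn\le T$ and $Dn<\sigma_j$, then at most $\Lambda^7$ rounds in $(\sigma_{j-1},n]$ use a policy outside level $j$.*

*(b) $N_T\le\min\{\sigma_{m-1},T\}+C\Lambda^2\sqrt T$.*

*Proof.* **Step 1: lower bounds on scores.** Call $F$ a *floor up to $t$* if $S_a(s)\ge-Fw_s$ for all $a$ and all $s\le t$.

By (2), $b_i\le\nu_m+\Lambda\sqrt{K/i}$ for $1\le i\le T$. By (3), an optimal policy has score at least $-C\Lambda\sqrt s\,w_s$ at time $s$. Lemma 1(a) shows that $C\Lambda\sqrt t$ is a floor up to $t$, for each $t\le T$.

Next let $a$ have level above $j$, and let $t_0\le t\le\min\{\sigma_j,T\}$. Then $\mu_a-b_{i-1}\ge2\delta$ for $i\in(t_0,t]$. Since $S_a(t_0)\ge-t_0w_t$, inequality (3) gives
$$S_a(t)\ge\delta W_a(t_0,t)-2t_0w_t . \tag{4}$$
Taking $j=m-1$ and using Lemma 1(a), we see that $3t_0$ is a floor up to $\min\{\sigma_{m-1},T\}$.

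**Step 2: better policies.** Assume the hypotheses of (a), and let $a$ have level above $j$. Put $B=2\cdot4^c/\delta$. Suppose that, for some $t\le n$, policy $a$ is played more than $Bt_0$ times in $(\max\{t_0,t/2\},t]$. In particular $t>Bt_0$.

We claim that $a$ is then played throughout $(t,Dt]$. Suppose it is played throughout $(t,t']$, where $t\le t'<Dt$. Then
$$W_a(t_0,t')>Bt_0\,4^{-c}w_{t'}.$$
For $t'\le2t$ this follows from the original plays. For $t'>2t$ it follows from the plays in $(t'/2,t']$. By (4), $S_a(t')>0$, so $a$ is played again by Lemma 1(b). This proves the claim.

By (2), $b_{Dt}\ge\nu_{j+1}-1/D-\Lambda\sqrt{K/t_0}\ge\beta_j$, which contradicts $Dt<\sigma_j$. So no such $t$ exists. Summing over dyadic intervals, the levels above $j$ are played at most $C\Lambda t_0$ times in $(t_0,n]$.

**Step 3: worse policies.** Let $1\le k\le m-1$, and suppose $u=\sigma_k\le T$. We first show that
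$$S_a(u)\le C\Lambda^2w_u\quad\text{for every }a\text{ of level at most }k. \tag{5}$$
If $S_a(u)>0$, let $s<u$ be the last time with $S_a(s)\le0$. By Lemma 1(b), $a$ is played throughout $(s,u]$. For $s\le i\le u$, on $G$,
$$ib_i\ge u\beta_k-\nu_k(u-i)-\Lambda\sqrt{u-i}=i\beta_k+2\delta(u-i)-\Lambda\sqrt{u-i}\ge i\beta_k-C\Lambda^2 .$$
Thus $b_i\ge\nu_k+\delta$ during this run, except possibly in the first $C\Lambda^2$ rounds of the process. Those rounds add at most $C\Lambda^2w_u$ to the score. Applying (3) to the rest of the run proves (5).

We now show by induction that $b_t\ge\nu_k+\delta$ for all $t\in[u,T]$. This holds at $t=u$. Suppose it holds on $[u,t)$, and let $F$ be any floor up to $t$. For $a$ of level at most $k$ and $u<s\le t$, inequalities (3) and (5) give
$$-Fw_s\le S_a(s)\le C\Lambda^2w_s-\tfrac\delta2W_a(u,s).$$
So $a$ is played at most $C(F+\Lambda^2)$ times in $(\max\{u,s/2\},s]$. Summing over dyadic intervals and policies,
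$$\#\{i\in(u,t]:\mu_{A_i}\le\nu_k\}\le C\Lambda(F+\Lambda^2). \tag{6}$$
Take $F=C\Lambda\sqrt t$. By (2) and (6),
$$tb_t\ge u\beta_k+\nu_{k+1}(t-u)-C\Lambda^2\sqrt t\ge t\beta_k-C\Lambda^2\sqrt t .$$
Since $t\ge\Lambda^5$, this gives $b_t\ge\nu_k+\delta$ and completes the induction. In particular, (6) holds for all $t\in[u,T]$ and every floor $F$ up to $t$.

**Step 4: conclusion.** For (a), combine Step 2 with (6) for $k=j-1$, $t=n$ and $F=3t_0$. The use of (6) is unnecessary when $j=1$. The total is at most $C\Lambda t_0\le\Lambda^7$. For (b), if $\sigma_{m-1}\le T$, use (6) with $k=m-1$, $t=T$ and $F=C\Lambda\sqrt T$. Otherwise (b) is trivial. ∎

**Lemma 6.** *Put $\theta_j=\theta\,2^{1-j}$. For $1\le j\le m-1$ and $0<y\le T$,*
$$\mathbb P(\sigma_j>y)\le\Lambda^Cy^{-\theta_j}.$$

*Proof.* Let $Dn\le T$. On each event $\{\sigma_{j-1}=u\}$ with $u\le n$, apply Lemma 5(a), and then Lemma 4 with $x=\Lambda^2u\ge\Lambda^7$. This gives
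$$\mathbb P(\sigma_j>Dn)\le\mathbb P(G^c)+\Lambda^C\,\mathbb E\big[\min\{1,\sigma_{j-1}^2/n\}^\theta\big].$$
For $j=1$, the expectation is at most $\Lambda^Cn^{-\theta}$. For $j\ge2$, induction and $\theta_{j-1}<2\theta$ show that it equals
$$n^{-\theta}\int_0^{\sqrt n}2\theta z^{2\theta-1}\,\mathbb P(\sigma_{j-1}>z)\,dz\le\Lambda^Cn^{-\theta_{j-1}/2}.$$
Take $n=\lfloor y/D\rfloor$. The claim is trivial for $y<2D$. ∎

## D Constructing the Cascade

**Lemma 7 (the first run).** *Fix a policy $a$. There is a constant $n_0$ such that, for large $n$,*
$$\mathbb P(a\text{ leads at all times in }[n_0,n])\ge n^{-\theta}(\log n)^{-C}.$$

*Proof.* We first work in the one-policy process with mean $\nu=\mu_a$. Starting from $n$, iterate $v\mapsto\lceil v^\gamma\rceil$ until reaching a value $k\le n_0$. This divides $(k,n]$ into $L=O(\log\log n)$ blocks $(u,v]$, and $k\ge n_0^\gamma$. Call a block *good* if
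$$\min_{u\le t\le v}\sum_{u<i\le t}w_iX_i>-u^\theta,\qquad\sum_{u<i\le v}w_iX_i\ge v^\theta,\qquad|\bar y_u-\bar y_v|\le u^{-1/4}.$$
This event belongs to $\mathcal H_u$.

Put $d=\min\{\nu,1-\nu\}/4$. Apply Lemma 2 with both $n$ and $T$ replaced by $v$. For large $n_0$, its weighted error is at most $2(\log v)^2v^{\theta-1/4}<u^\theta/2$, because $u^\theta\ge v^{\theta-1/8}$. It also gives $|\bar y_u-\bar y_v|\le(\log v)/\sqrt u\le u^{-1/4}$. Lemma 3(b) therefore yields
$$\mathbb P\big((u,v]\text{ is good}\mid\mathcal H_v\big)\ge\kappa(u/v)^\theta\quad\text{whenever }|\bar y_v-\nu|\le2d .$$

Choose $n_0$ so large that the numbers $u^{-1/4}$ sum to at most $d$ over all blocks. The event $|\bar y_n-\nu|\le d$ has probability at least $1/2$. Condition on the blocks from last to first. With probability at least $\frac12\kappa^L(k/n)^\theta$, all blocks are good and $|\bar y_k-\nu|\le2d$.

For each such value of $\bar y_k$, we prescribe the first $k$ reward–peer pairs, viewing them as inputs to Algorithm 1.

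- Begin with $(1,1)$ and $(0,1)$. The buffer now contains both values, and all scores lie within $w_2$ of each other.
- Steer to $a$ by Lemma 1(d). At most $2K+1$ rounds have now been used.
- In the remaining rounds, take every peer to be $0$. Place the remaining reward zeros first and the remaining ones last.

For large $n_0$, this is compatible with the value of $\bar y_k$. It gives $a$ a lead of at least $\kappa k^{c+1}\ge k^\theta$ at time $k$. Given $\mathcal H_k$, the prescribed sequence has probability at least $(2n_0)^{-n_0}$.

A lead of at least $u^\theta$ at the start of a good block stays positive throughout the block, and is at least $v^\theta$ at its end. So, on every sequence constructed, $a$ leads throughout $[k,n]$.

Finally, compare the probability of such a sequence under the learner's law and under the one-policy law. Only the factors for the first $k$ rewards differ, so the ratio is bounded below by a positive constant. Since $\kappa^L\ge(\log n)^{-C}$, the lemma follows. ∎

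**Lemma 8 (cascade).** *With probability at least $T^{-\rho}\Lambda^{-C}$, optimal policies are played at most $C$ times in the first $T$ rounds.*

*Proof.* For $1\le j\le m-1$, choose a policy $a_j$ of level $j$, and put
$$n_j=\Lambda^3\,T^{2^{j+1-m}}.$$
Then $n_{j+1}=n_j^2/\Lambda^3$ and $n_{m-1}>T$.

Take $n_0$ from Lemma 7 for $a_1$. Let $\tau_1$ be the first time from $n_0$ onward at which $a_1$ does not lead. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $a_{j+1}$ has just been played and does not lead. Cap each of these stopping times at $T$.

Let $E_j\in\mathcal F_{\tau_j}$ be the event that the levels above $j$ are played at most $n_0+2Kj$ times up to $\tau_j$, and that either $\tau_j=T$ or all of the following hold:

- $\tau_j\ge n_j$;
- all scores at time $\tau_j$ lie within $w_{\tau_j}$ of each other;
- $\nu_1/2\le b_{\tau_j}\le\nu_j+\delta$.

On $G$, the last condition follows from the play count, the first condition and (2). Lemmas 7 and 1(c) therefore give $\mathbb P(E_1)\ge T^{-\rho}\Lambda^{-C}$. We show that, for $j\le m-2$,
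$$\mathbb P(E_{j+1})\ge\kappa\Lambda^{-3}\,\mathbb P(E_j)-\mathbb P(G^c). \tag{7}$$
This suffices, because $E_{m-1}$ forces $\tau_{m-1}=T$.

If $E_j$ holds with $\tau_j=T$, then $E_{j+1}$ holds. So condition on a history in $E_j$ with $u=\tau_j<T$. Put $a=a_{j+1}$ and $\ell=\lceil\Lambda^3\rceil$.

**Starting the run.** Since $u\ge n_1$, during the next $2K+\ell$ rounds the buffer mean stays in $[\nu_1/3,\nu_j+2\delta]$, and the weights stay in $[w_u,2w_u]$. Steering to $a$ therefore succeeds with probability at least $\kappa$. It ends at a time $s<u+2K$, with a lead in $[w_u,4w_u]$.

Over the next $\ell$ rounds, the lead of $a$, stopped when it first becomes nonpositive, is a submartingale. It is at most $(4+2\ell)w_u$. By optional stopping, it stays positive with probability at least $1/(4+2\ell)$.

**Continuing the run.** Suppose that both steps succeed and that $G$ holds. We claim that $a$ leads at every time $t$ with $s\le t\le\min\{T,u^2/\Lambda^3\}$.

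Argue by induction on $t>s+\ell$, so that $a$ has been played throughout $(s,t]$. For $s\le i<t$, using $b_u\le\nu_j+\delta$ and $\Lambda\sqrt i\le u/\sqrt\Lambda$,
$$i(\nu_{j+1}-b_i)\ge3\delta u-2K-\Lambda\sqrt i\ge2\delta u .$$
Also $W_a(s,t)\ge2^{-c-1}(t-s)w_t$. Hence (3) gives
$$S_a(t)-S_a(s)\ge w_t\sqrt{t-s}\,\Big(2^{-c}\delta\,\frac{u\sqrt{t-s}}{t}-2\Lambda\Big).$$
If $t\le2s$, then $u\sqrt{t-s}/t\ge\Lambda^{3/2}/3$. If $t>2s$, then $u\sqrt{t-s}/t\ge u/\sqrt{2t}\ge\Lambda^{3/2}/\sqrt2$. In both cases the right side is positive, which proves the claim.

Thus either $\tau_{j+1}=T$ or $\tau_{j+1}>u^2/\Lambda^3\ge n_{j+1}$. Steering added fewer than $2K$ plays of other policies. Lemma 1(c) and (2) supply the remaining conditions of $E_{j+1}$. This proves (7). ∎

## E Proofs of the Theorems

**Proof of Theorem 1.** Note that $\theta_{m-1}=\rho$.

(a) Lemmas 5(b) and 6 give
$$\mathbb P\big(N_T>C\Lambda^2\sqrt T\big)\le\Lambda^CT^{-\rho/2}.$$
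Lemma 4, with $j=m$, $u=1$ and $n=T$, gives for a large constant $C'$
$$\mathbb P\big(N_T\le\sqrt T\,\Lambda^{-C'}\big)\le\Lambda^{-2}. \tag{8}$$
Both bounds are summable along $T=2^k$. The Borel–Cantelli lemma and the monotonicity of $N_T$ prove (a).

(b) On $G$, the event $\mathrm{Reg}_T\ge T^\alpha$ implies $\sigma_{m-1}>T^\alpha/2$, by Lemma 5(b). Lemma 6 gives the upper bound. For the lower bound, apply Lemma 8 with horizon $\lceil CT^\alpha\rceil\le T$, for a large enough $C$.

(c) Integrating the bound of Lemma 6 over $(0,T]$ and using Lemma 5(b),
$$\mathbb EN_T\le\Lambda^CT^{\max\{0,1-\rho\}}+C\Lambda^2\sqrt T+T\,\mathbb P(G^c).$$
Conversely, (8) gives $\mathbb EN_T\ge\sqrt T\,\Lambda^{-C}$, and Lemma 8 gives $\mathbb EN_T\ge T^{1-\rho}\Lambda^{-C}$. ∎

**Proof of Theorem 2.** (a) Fix $a$. Prescribe the pairs $(1,1)$ and $(0,1)$ in the first two rounds. Then prescribe $(0,1)$ until $a$ is played, and $(1,0)$ in that round $u$. Each intermediate round lowers another policy's score by at least $\xi$, so $u$ is finite. This history has positive probability, and $a$ leads at time $u$.

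Continue it with an auxiliary process that always plays $a$, and put
$$V_t=\sum_{u<i\le t}w_i(\tilde r_i-\xi\tilde r'_i).$$
By the strong law for bounded martingale differences and (1), $V_t/\sum_{i\le t}w_i\to(1-\xi)\mu_a>0$ almost surely. Choose $n>u$ such that $\mathbb P(V_t\ge0\text{ for all }t\ge n)>0$.

Let $V'_t$ be the same sum with the peers of the rounds in $(u,n]$ replaced by $0$. Then $V'_t\ge V_t$ for all $t$, and $V'_t\ge0$ for $t\le n$. So the event that $V'_t\ge0$ for all $t\ge u$ has positive probability. It is independent of $J_{u+1},\dots,J_n$. Intersect it with the event that all these indices equal $2$, recalling that $\tilde r_2=0$. On the intersection, $a$ leads forever, and the auxiliary process coincides with the learner.

(b) Fix a small $x\in(0,1)$, and suppose that $G$ holds and $N_T\le xT$. Lemma 1(a), applied to a suboptimal policy, gives $Z_T\ge-K\xi(xT+1)w_T$. On the other hand, (2) gives
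$$b_i\ge\nu_m-\min\{1,xT/i\}-\Lambda\sqrt{K/i}\qquad(1\le i\le T).$$
By (1) and the definition of $G$,
$$Z_T\le\sum_{i\le T}w_i(\nu_m-\xi b_{i-1})+C\Lambda\sqrt T\,w_T\le Tw_T\Big(-\frac{(\xi-1)\nu_m}{c+1}+\xi x\Big(1+\log\frac1x\Big)+o(1)\Big).$$
For small fixed $x$ and large $T$, the two bounds on $Z_T$ are incompatible. Hence $\mathbb P(N_T\le xT)\le\mathbb P(G^c)$, which is summable in $T$. The Borel–Cantelli lemma completes the proof.

(c) Repeat the proof of (a). The limit of $V_t/\sum_{i\le t}w_i$ is now $\mu_a-\xi\bar\mu>0$. The event that all peers in $(u,n]$ equal $0$ has positive probability and is independent of $V'$. ∎
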